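# Local convergence of grouped coordinate descent from one inequality

Claude

*Autonomous unpublished manuscript*

A short proof is given of the local convergence theorem of Bezdek, Hathaway, Howard and Wilson for alternating minimization of $F(Y,Z)$. The assumptions are theirs: the Hessian is continuous near a local minimizer and positive definite at it, and coordinate minimizers are unique. As in their proof, uniqueness must cover local coordinate minimizers. Two examples show that the statement is false if it covers only global ones. In the present proof, one inequality locates each coordinate minimizer, keeps the iterates near the solution, and gives convergence at the known linear rate.

KEY WORDS: Coordinate descent, Alternating minimization, Local linear convergence, Cauchy–Schwarz inequality.

## 1. Introduction

The purpose of this note is twofold. Its main aim is to give an elementary proof of Theorem 3.3 of Bezdek, Hathaway, Howard and Wilson (1986), the local convergence theorem for the iteration underlying Fuzzy c-Means and the EM algorithm for mixtures. Its second aim is to make precise the uniqueness assumption on which that theorem rests. We first recall the method.

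Let $F:R^n\times R^m\to R$, and write

$$\varphi(Z)=\operatorname*{argmin}_Y F(Y,Z),\qquad \psi(Y)=\operatorname*{argmin}_Z F(Y,Z).$$

From a starting point $(Y^0,Z^0)$, grouped coordinate descent (GCD) computes

$$Y^{r+1}=\varphi(Z^r), \tag{1.1a}$$

$$Z^{r+1}=\psi(Y^{r+1}). \tag{1.1b}$$

In the notation of the 1986 paper, one cycle is the map $Z_F\circ Y_F$, where $Y_F(Y,Z)=(\varphi(Z),Z)$ and $Z_F(Y,Z)=(Y,\psi(Y))$.

The theorem concerns a local minimizer $(Y^*,Z^*)$ near which the Hessian is continuous and positive definite. It says that, if coordinate minimizers are unique in the sense explained below, GCD converges to $(Y^*,Z^*)$ from all nearby starting points. The original proof first establishes continuity of $Y_F$ and $Z_F$, using uniform convergence of convex functions. It then constructs an invariant level set and applies the convergence theorem of Zangwill (1969). The proof here uses the Cauchy–Schwarz inequality, the definition of the derivative, and the existence of extrema on compact sets.

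The next section fixes the meaning of uniqueness by means of examples. The third section reviews earlier arguments and gives the proof, which does not depend on the examples. The final section compares the proofs.

## 2. Examples of GCD and the meaning of uniqueness

Bezdek et al. (1986) make the standing assumption that, when either variable is fixed, $F$ has only one minimizer in the other. In proving their Lemma 3.2, they find a coordinate minimizer inside a small ball and identify it with the argmin. The assumption is thus applied to local minimizers. We use it in the same way, and only on the closed Euclidean ball $B(\delta')$ of radius $\delta'>0$ about $(Y^*,Z^*)$:

**(U)** *For each $(Y,Z)\in B(\delta')$, both $\varphi(Z)$ and $\psi(Y)$ are single points. If $Y$ is a local minimizer of $F(\cdot,Z)$, then $Y=\varphi(Z)$. If $Z$ is a local minimizer of $F(Y,\cdot)$, then $Z=\psi(Y)$.*

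No case covered by the original argument is lost. That argument needs $Y_F$ and $Z_F$ to map a ball $B(\delta'')$ into a larger ball on which $F$ is strictly convex. Each coordinate section of the larger ball contains at most one local coordinate minimizer, so (U) then holds on $B(\delta'')$.

If $F$ is convex in each variable separately, local and global coordinate minimizers coincide. In general they do not, and uniqueness of the global ones is not enough. In both examples below, $n=m=1$ and argmin denotes the global minimizer.

EXAMPLE 2.1. Let $F(Y,Z)=3Y^4-16Y^3+18Y^2+Z^2$. The origin is a local minimizer with Hessian $\operatorname{diag}(36,2)$. Since $\partial F/\partial Y=12Y(Y-1)(Y-3)$ and $F(3,0)=-27$, the unique global coordinate minimizers are $\varphi\equiv3$ and $\psi\equiv0$. Every GCD sequence reaches $(3,0)$ in one cycle and stays there.

Requiring the local minimizer to be a fixed point does not remove the difficulty.

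EXAMPLE 2.2. Let $k(u)=3u^4-4u^3$, which decreases on $(-\infty,1]$ to $k(1)=-1$, and let

$$F(Y,Z)=\frac{Y^2}{1+Y^2}+\frac{Z^2}{1+Z^2}+4k(YZ).$$

The origin is a local minimizer with Hessian $2I$, and $\varphi(0)=\psi(0)=0$. For $Z\ne0$, put $u=YZ$. Minimizing $F(\cdot,Z)$ then amounts to minimizing

$$G(u)=\frac{u^2}{u^2+Z^2}+4k(u),$$

which tends to infinity with $|u|$. We have $G(1)<-3$, whereas $G(u)\ge4k(3/4)=-189/64>-3$ for $u\le3/4$. For $u\ge3/4$,

$$G''(u)=48u(3u-2)+\frac{2Z^2(Z^2-3u^2)}{(u^2+Z^2)^3}\ \ge\ 9-\frac{3}{2u^2}\ >\ 0 .$$

Hence $F(\cdot,Z)$ has a unique global minimizer, and $F<-2$ there. By symmetry, all global coordinate minimizers exist and are unique. Yet if $Z^0\ne0$, then $F(Y^r,Z^r)<-2$ for every $r\ge1$, so the sequence does not converge to the origin.

## 3. Local convergence results for GCD

Several approaches besides the original one are known. Linearization of the iteration is classical, Ortega and Rheinboldt (1970); see also Oseledets, Rakhuba and Uschmajew (2017). A linear rate for GCD in each variable was obtained by Bezdek et al. (1987). Grippo and Sciandrone (2000) show directly that limit points of the two-block method are stationary. For convex problems, Beck and Tetruashvili (2013) and Gao (2026) estimate the decrease in function values.

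The closest work bounds the error after each half-step by the error in the other variable. Ha and Barber (2017) do this with radius constraints imposed on the steps. Spokoiny (2025), following Andresen and Spokoiny (2015), uses the same norms and the same constant as we do, under bounds on third derivatives and strong convexity of the coordinate subproblems. That constant is the cosine of an angle between subspaces, whose role in alternating projections goes back to Aronszajn (1950). Testing an optimality condition in the direction of the solution is also a familiar device; see Balakrishnan, Wainwright and Yu (2017) for EM. We borrow these ideas, but use none of the results.

Our assumption on $F$ is that of the 1986 paper:

**(H)** *$(Y^*,Z^*)$ is a local minimizer of $F$. The Hessian of $F$ is continuous on $B(\delta')$, and its value $H$ at $(Y^*,Z^*)$ is positive definite.*

Translate so that $(Y^*,Z^*)=0$. Identify $Y$ with $(Y,0)$ and $Z$ with $(0,Z)$, so that $(Y,Z)=Y+Z$. For $u,v\in R^{n+m}$ put $\langle u,v\rangle=u^THv$ and $\|u\|=\langle u,u\rangle^{1/2}$, and define

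$$\gamma=\max\{\langle Y,Z\rangle:\ \|Y\|=\|Z\|=1\}. \tag{3.1}$$

Then $|\langle Y,Z\rangle|\le\gamma\|Y\|\|Z\|$ for all $Y$ and $Z$. The maximum is attained at two unit vectors that are not parallel, so $0\le\gamma<1$ by the Cauchy–Schwarz inequality.

LEMMA 3.1. *Assume* (H), *and let $\gamma<\theta<1$. There is a $\delta>0$ such that $N=\{(Y,Z):\|Y\|\le\delta,\ \|Z\|\le\delta\}$ lies in the interior of $B(\delta')$ and, for $(Y,Z)\in N$,*

$$\nabla F(Y,Z)^TY\le0\quad\text{implies}\quad\|Y\|\le\theta\|Z\|, \tag{3.2a}$$

$$\nabla F(Y,Z)^TZ\le0\quad\text{implies}\quad\|Z\|\le\theta\|Y\|. \tag{3.2b}$$

Proof. Define $\varepsilon\in(0,1)$ by $\gamma+\varepsilon=\theta(1-\varepsilon)$. Since $\nabla F(w)=Hw+o(\|w\|)$, for small $\delta$ we have

$$\nabla F(w)^Tu\ \ge\ \langle w,u\rangle-\varepsilon\|w\|\|u\|\qquad\text{for all } w\in N,\ u\in R^{n+m}.$$

Taking $w=Y+Z$ and $u=Y$ gives

$$\begin{aligned}\nabla F(Y,Z)^TY&\ \ge\ \|Y\|^2-\gamma\|Y\|\|Z\|-\varepsilon(\|Y\|+\|Z\|)\|Y\|\\&\ =\ (1-\varepsilon)\,\|Y\|\,(\|Y\|-\theta\|Z\|).\end{aligned} \tag{3.3}$$

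This is positive when $\|Y\|>\theta\|Z\|$, which proves (3.2a). Taking $u=Z$ gives (3.2b). ∎

THEOREM 3.2. *Assume* (H) *and* (U), *and let $\gamma<\theta<1$. There is a neighborhood $N$ of $(Y^*,Z^*)$ such that every GCD sequence started in $N$ stays in $N$ and converges to $(Y^*,Z^*)$. Moreover, for $r\ge0$,*

$$\|Y^{r+1}-Y^*\|\le\theta\|Z^r-Z^*\|,\qquad\|Z^{r+1}-Z^*\|\le\theta\|Y^{r+1}-Y^*\|. \tag{3.4}$$

Proof. Take $\delta$ and $N$ from Lemma 3.1. Given $Z$ with $\|Z\|\le\delta$, let $Y$ minimize $F(\cdot,Z)$ over the compact ball $\|Y\|\le\delta$. The function $t\mapsto F(tY,Z)$ on $[0,1]$ is least at $t=1$, so $\nabla F(Y,Z)^TY\le0$. By (3.2a),

$$\|Y\|\le\theta\|Z\|<\delta .$$

Thus $Y$ is interior to the ball. It is therefore a local minimizer of $F(\cdot,Z)$, and $Y=\varphi(Z)$ by (U).

We have shown that $\|\varphi(Z)\|\le\theta\|Z\|$ whenever $\|Z\|\le\delta$. In the same way, $\|\psi(Y)\|\le\theta\|Y\|$ whenever $\|Y\|\le\delta$. By induction the iterates stay in $N$ and satisfy (3.4), and convergence follows from $\theta<1$. ∎

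This completes the proof of the 1986 theorem. The same lemma also handles global coordinate minimization without (U), once the behavior of Examples 2.1 and 2.2 is excluded.

COROLLARY 3.3. *Assume* (H), *and let $F$ be continuous on $R^n\times R^m$. Suppose that, for $(Y,Z)\in B(\delta')$, the points $\varphi(Z)$ and $\psi(Y)$ are the unique global coordinate minimizers and lie in a fixed bounded set. If $\varphi(Z^*)=Y^*$ and $\psi(Y^*)=Z^*$, then the conclusions of Theorem 3.2 hold for every $\theta\in(\gamma,1)$.*

Proof. If $Z_j\to0$ and $\varphi(Z_j)\to Y$, then $F(\varphi(Z_j),Z_j)\le F(0,Z_j)$ gives $F(Y,0)\le F(0,0)$, so $Y=0$ by uniqueness. By boundedness, $\varphi(Z)\to0$ as $Z\to0$. For small $Z$ the point $(\varphi(Z),Z)$ therefore lies in the set $N$ of Lemma 3.1. The gradient in $Y$ vanishes there, so $\|\varphi(Z)\|\le\theta\|Z\|$ by (3.2a). The same holds for $\psi$, and the conclusions follow after decreasing $\delta$. ∎

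## 4. Closing remarks

The saving in the proof comes from applying (3.3) to a minimizer over a ball *before* knowing that it is interior. The estimate that gives contraction then also shows that the unconstrained step exists nearby and stays in $N$. No separate localization is needed, and $F(Y^{r+1},Z^{r+1})$ is never compared with $F(Y^r,Z^r)$.

The other routes need more steps to reach the same local statement:

- A limit point argument must isolate the stationary point, trap the iterates in a level set, and pass to the limit along subsequences. It gives no rate.
- An argument by function values needs a similar trap, a sufficient decrease estimate, a strong convexity estimate, and a passage from values back to distances.
- Linearization needs the implicit function theorem, identification of the implicit solutions as coordinate minimizers, their derivatives, and a contraction estimate for the linearized iteration.
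- The half-step estimates cited in Section 3 serve more quantitative purposes, and carry restrictions on the steps or smoothness assumptions that are absent here.

The proofs in Section 3 use no convexity of $F$. Continuity of the Hessian enters only through differentiability of $F$ near the solution and the expansion $\nabla F(w)=Hw+o(\|w\|)$, so those two properties suffice.

Finally, the shorter argument loses nothing in the rate. Let $F(w)=\frac12\|w\|^2$, and let the unit vectors $Y,Z$ attain the maximum in (3.1). For every $Y'\in R^n$ and real $t$,

$$\|Y'+tZ\|^2\ge\|Y'\|^2-2\gamma|t|\,\|Y'\|+t^2\ge(1-\gamma^2)t^2,$$

with equality at $Y'=-\gamma tY$. Hence $\varphi(tZ)=-\gamma tY$, and likewise $\psi(tY)=-\gamma tZ$. Starting from $Z^0=tZ$ gives $Z^r=\gamma^{2r}Z^0$, so Theorem 3.2 cannot be extended to any $\theta<\gamma$.
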